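\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Least Squares Guarantees for Latin Hypercubes\\ and Scrambled Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples the two standard space-filling designs need for agnostic least squares approximation from a $d$-dimensional space, when their marginals follow the leverage scores. For \emph{Latin hypercubes} the answer is $(1+o(1))\,d\log d$ in any number of variables, and no design fixed in advance has a better constant. We prove this through a matrix Chernoff bound for Latin hypercubes that does not depend on the number of variables and asymptotically matches the bound for independent points. For \emph{Owen-scrambled digital nets}, such as Sobol' points, in any fixed dimension at least two, the answer is $\Theta(d^2)$: with fewer points, an additive model can be rank deficient for every outcome of the scrambling. Finally, we show that low discrepancy is not the cause of this failure. Pivotal-type sampling gives point sets of polylogarithmic discrepancy in every dimension, and perfect nets in the plane, for which $O(d\log d)$ samples suffice.
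\end{abstract}

\section{Introduction}
In least squares surrogate modeling, the input is a probability distribution $\mu$ on $\R^s$, a $d$-dimensional space $V\subset L^2(\mu)$, and an expensive oracle for a target $b\in L^2(\mu)$. After evaluating $b$ at $k$ points, we must return $\tilde f\in V$ with
\begin{align}\label{eq:goal}
\|\tilde f-b\|^2\le(1+\epsilon)\min_{f\in V}\|f-b\|^2 ,
\end{align}
where $\epsilon\in(0,1]$ and the norm is that of $L^2(\mu)$. Nothing is assumed about $b$.

Most of the theory of this problem concerns independent points. In computer experiments and uncertainty quantification, however, the points often come from a Latin hypercube \citep{MBC79} or a scrambled net \citep{Owen95}; see \citet{HD18} for a review. The behavior of these designs in numerical integration has been studied for decades \citep{Owen26}. To our knowledge, their sample complexity for \eqref{eq:goal} has remained open.

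\subsection{Leverage Score Sampling with a Design}\label{sec:setup}
\begin{definition}[Leverage function, design]
For an orthonormal basis $u=(u_1,\dots,u_d)$ of $V$, the \emph{leverage function} is $\tau=\sum_ju_j^2$. A \emph{design} is a random tuple $x_1,\dots,x_k\in[0,1]^s$ in which each point is uniformly distributed. Its law does not depend on $V$ or $b$.
\end{definition}

Let $T:[0,1]^s\to\R^s$ be the inverse Rosenblatt (conditional quantile) map that sends the uniform distribution to $(\tau/d)\mu$. It is the identity if $(\tau/d)\mu$ is uniform on the cube. Given a design, we query $b$ at $y_i=T(x_i)$ and return
\begin{align}\label{eq:ls}
\tilde f\in\argmin_{f\in V}\sum_{i=1}^k\frac{(f(y_i)-b(y_i))^2}{\tau(y_i)} .
\end{align}
For independent points this is ordinary leverage score sampling, and $k=O(d\log d+d/\epsilon)$ suffices \citep{CM17,EKN26}. We study two other designs.

\smallskip\noindent\textbf{Latin hypercubes.} Here $x_{ij}=(\pi_j(i)-\zeta_{ij})/k$, where $\pi_1,\dots,\pi_s$ are uniform permutations of $\{1,\dots,k\}$, the $\zeta_{ij}$ are uniform on $(0,1)$, and all are independent.

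\smallskip\noindent\textbf{Scrambled nets.} Let $q$ be prime and $k=q^m$. A list of $k$ points is a \emph{$(t,m,s)$-net} if every product of $q$-adic intervals of volume $q^{t-m}$ contains $q^t$ of them. It is \emph{digital} if the points are indexed by $\F_q^m$ and each base-$q$ digit of each coordinate is a linear function of the index. The Sobol', Faure and Niederreiter points are digital. A \emph{scrambling} acts on each coordinate separately and, for every $\ell$, transforms the first $\ell$ digits by a bijection of $\F_q^\ell$. In Owen's scrambling, each digit is permuted uniformly, with an independent permutation for each string of preceding digits.

\subsection{Our Contributions}
\citet{SCMW24} proposed keeping the leverage score marginals while correlating the samples so that they cover the domain. Their tool is pivotal sampling, in which nearby candidates play a sequence of two-player matches. For polynomial regression on an interval, their method takes one point from each of $k$ intervals of equal leverage. This is the case $s=1$ of both Latin hypercubes and scrambled $(0,m,s)$-nets. For larger $s$, classical variance bounds give only $O(d^2+d/\epsilon)$ samples for either design. This leads to our question:

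\begin{quote}
\textit{Do the space-filling designs used in practice keep the near-linear sample complexity of independent sampling? If not, is there a low-discrepancy design that does?}
\end{quote}

We answer both parts. A Latin hypercube is also the outcome of two-player matches, once the players hold distributions over positions in place of inclusion probabilities. This observation gives the constant $2$ in the following theorem, and an entropy argument gives the asymptotically sharp constant.

\begin{theorem}\label{thm:lhs}
Let $x_1,\dots,x_k$ be a Latin hypercube in any dimension $s$, with $k\ge2$. Put $\psi(r)=\log r-1+1/r$ and
\[
\kappa_k=\min\Big\{2,\ \frac{k\,\psi(k)}{\psi(1)+\dots+\psi(k)}\Big\}=1+\frac{1+o(1)}{\log k}.
\]
For $\kappa=\kappa_k$ and all bounded measurable maps $F_1,\dots,F_k$ from $[0,1]^s$ to symmetric $d\times d$ matrices,
\begin{align}\label{eq:dom}
\E\tr\exp\Big(\sum_{i=1}^kF_i(x_i)\Big)\le\tr\exp\Big(\frac1\kappa\sum_{i=1}^k\log\int e^{\kappa F_i(x)}dx\Big).
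\end{align}
If $s\ge2$, then \eqref{eq:dom} requires $\kappa\ge k\log k/\log k!$, which is also $1+(1+o(1))/\log k$.
\end{theorem}

Independent points satisfy \eqref{eq:dom} with $\kappa=1$, and the matrix Chernoff and Bernstein inequalities are derived from that fact \citep{Tropp12}. Theorem~\ref{thm:lhs} transfers them to Latin hypercubes with the exponent divided by $\kappa_k$. For regression we get a sharp threshold.

\begin{corollary}\label{cor:lhs}
\begin{enumerate}
\item[(a)] There is an absolute constant $c$ such that, on a Latin hypercube with $k\ge c(d\log d+d/\epsilon)$, the estimator \eqref{eq:ls} satisfies \eqref{eq:goal} with probability at least $99/100$.
\item[(b)] Fix $\epsilon,\eta\in(0,1)$. If $k\ge(1+\eta)d\log d$, this probability tends to $1$ as $d\to\infty$, uniformly in $s,\mu,V$ and $b$.
\item[(c)] For every design with $k\le(1-\eta)d\log d$ and every estimator, there is an instance on which \eqref{eq:goal} fails with probability $1-o(1)$.
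\end{enumerate}
\end{corollary}

Nets are stratified much more finely than Latin hypercubes, so one might expect them to do at least as well. They turn out to be quadratically worse.

\begin{theorem}\label{thm:nets}
\begin{enumerate}
\item[(a)] Let $s\ge2$, $d\ge2q$, and let $\mu$ be uniform on $[0,1]^s$. There is a $d$-dimensional $V$ with $\tau\equiv d$ such that every scrambling of every digital net in base $q$ with $k\le d^2/(4q^2)$ points lies in the zero set of a nonzero $f\in V$. Hence, for any such design and any estimator, there is a target for which \eqref{eq:goal} fails with probability $1$.
\item[(b)] Let $\Gamma=q^t\big(\frac{q+1}{q-1}\big)^s$. On an Owen-scrambled $(t,m,s)$-net with $k\ge400\,\Gamma(d^2+d/\epsilon)$, the estimator \eqref{eq:ls} satisfies \eqref{eq:goal} with probability at least $99/100$ on every instance.
\end{enumerate}
\end{theorem}

Part (b) is a routine consequence of Owen's variance bound, and part (a) shows that its dependence on $d$ is tight. Our last result avoids the loss while keeping low discrepancy. The \emph{discrepancy} of $k$ points is the supremum of $\big|\#\{i:x_i\in B\}-k\,\mathrm{vol}(B)\big|$ over boxes $B=\prod_j[0,a_j)$.

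\begin{theorem}\label{thm:new}
The guarantee of Corollary~\ref{cor:lhs}(a), with an absolute constant, also holds for:
\begin{enumerate}
\item[(a)] a design with $k=2^m$ points, defined for every $s$, which has one point per interval $[\frac{a-1}k,\frac ak)$ in each coordinate and is always a $(0,m,2)$-net when $s=2$;
\item[(b)] a design, defined for every $s$ and $k\ge 2$, whose discrepancy is always at most $6(\lceil\log_2k\rceil+1)^{2s}+s$.
\end{enumerate}
\end{theorem}

\subsection{Related Work}
\citet{SCMW24} prove an $O(D^2d\log d+Dd/\epsilon)$ bound for sampling that is $\ell_\infty$-independent with parameter $D$, using the matrix Chernoff bound of \citet{KKS22}. Latin hypercubes have $D\ge\min(s,k)/2$ (Section~\ref{sec:analysis}), so that route loses a factor that grows with $s$. The matrix Bernstein inequality of \citet{MJCFT14} for one random permutation covers $s=2$, with larger constants. The scalar tail bounds of \citet{GH21} for Latin hypercubes carry a prefactor $e^s$. For low-discrepancy points, \citet{MN15} prove that $d^2$ samples, up to logarithms, suffice for tensor product polynomial spaces. Methods that tailor the joint law of the sample to $V$ need only $O(d/\epsilon)$ points \citep{CP19}. They are not designs in our sense, so Corollary~\ref{cor:lhs}(c) does not apply to them.

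The scalar case of Theorem~\ref{thm:lhs} follows by tensorization from known permanent inequalities: $\kappa=2$ from \citet{CLL06}, and $\kappa=k\log k/\log k!$ from \citet{BC24}. Our contribution is the matrix inequality. Its proof uses the duality between trace and entropy inequalities \citep{BSW23} and a way of comparing relative entropies taken from \citet{GR22}. \citet{HO14} earlier used concavity of a trace exponential to analyze pairwise rounding steps.

Theorem~\ref{thm:nets}(a) is a digital counterpart of the aliasing argument for rank-one lattices \citep{KKP12}. The new point is that the aliasing survives scrambling. For $s=2$, the design in Theorem~\ref{thm:new}(a) is a random dyadic net of the kind parametrized by \citet{AW21}. Part (b) combines the argument of \citet{BF81} with the sub-isotropic rounding of \citet{Bansal19}, and we add the matrix analysis. \citet{BJ25} use discrepancy methods to combine Monte Carlo and quasi-Monte Carlo guarantees for integration.

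\subsection{Notation and Preliminaries}
\textbf{Notation.} We write $[k]=\{1,\dots,k\}$ and use $\preceq$ for the Loewner order. Logarithms are natural unless marked. Integrals without a stated domain are over the unit cube.

\smallskip\noindent\textbf{Matrix facts.} For $P,Q\succ0$, let $h(P)=\tr P\log P$ and $D(P\|Q)=h(P)-\tr P\log Q$. The map $\tr\exp$ is monotone and convex. We also use three classical facts.
\begin{enumerate}
\item[(F1)] $D(P\|Q)$ is jointly convex in $(P,Q)$ \citep{Lindblad74}.
\item[(F2)] If $H$ is symmetric, $a_j\ge0$ and $\sum_ja_j\le1$, then $\tr\exp(H+\sum_ja_j\log B_j)$ is jointly concave in the matrices $B_j\succ0$ \citep[Corollary 6.1]{Lieb73}.
\item[(F3)] If $M$ is symmetric, $P\succ0$ and $\tr P=1$, then $\tr PM-h(P)\le\log\tr e^M$ (the Gibbs principle).
\end{enumerate}

\section{Our Methods}\label{sec:methods}
In a match of the pivotal method \citep{DT98}, two candidates exchange inclusion probability at random, and neither gains in expectation. We keep this rule and give the players more to play for.

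\begin{definition}[Tournament]\label{def:tour}
Each of $k$ players holds a probability vector on a finite set of values. A \emph{match} selects two players, possibly depending on the past, and updates their vectors at random without changing their conditional expectations. A \emph{tournament} starts from fixed vectors and plays a bounded number of matches, after which each player $i$ holds a point mass at some value $J_i$.
\end{definition}

\noindent\textbf{Latin hypercubes as tournaments.} Put player $i$ in slot $i$ and run a shuffle by lazy swaps \citep{AH18}. For $n=2,\dots,k$, and within stage $n$ for $a=n,n-1,\dots,2$, exchange the occupants of slots $a-1$ and $a$ independently with probability $1-1/a$. Stage $n$ leaves player $n$ in slot $a$ with probability $\frac1a\prod_{a<r\le n}(1-\frac1r)=\frac1n$. Its coins are independent of the earlier arrangement, so by induction the final permutation is uniform.

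Let each player hold the conditional law of its final slot given the coins tossed so far. This vector is a martingale, and it depends only on the player's current slot and the remaining schedule. Each step therefore changes only two vectors. So every coordinate of a Latin hypercube is a tournament followed by independent jitter.

\smallskip\noindent\textbf{A spatial tournament.} Better coverage comes from letting nearby points play first, on a recursive partition like that of \citet{SCMW24}. A \emph{depth-$r$ cell} of $[0,1)^j$ is a box obtained by $r$ successive midpoint cuts, taken along coordinates $1,\dots,j$ in cyclic order. Algorithm~\ref{alg:net} builds the design of Theorem~\ref{thm:new}(a) one coordinate at a time. Each match decides one binary digit.

\begin{algorithm}[h]
\caption{Pivotal Latin Design}\label{alg:net}
\begin{algorithmic}[1]
\Require Dimension $s$, number of points $k=2^m$.
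\For{$j=1,\dots,s$}
\State Place the points at the leaves of a complete binary tree whose nodes at depth $r$ are the depth-$r$ cells of the first $j-1$ coordinates. For $j=1$, use any complete binary tree.
\State Give each point an empty digit string.
\For{$r=1,\dots,m$ and each node of height $r$}
\State Pair each point of the left subtree with the point of the right subtree that has the same string.
\State In each pair, an independent fair coin decides who appends $0$ and who appends $1$.
\EndFor
\State Draw each $x_{ij}$ independently and uniformly from the dyadic interval named by its string.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Matches with many players.} For Theorem~\ref{thm:new}(b) we move many probabilities at once, as the cube method does \citep{DT04}, and require the moves to be nearly uncorrelated. Let $m=\lceil\log_2k\rceil$, and cut the cube into $n=2^{ms}$ congruent grid cells. A \emph{dyadic box} is a product of dyadic intervals of length at least $2^{-m}$. Each grid cell lies in $\Delta=(m+1)^s$ dyadic boxes. Our design is a limit of Algorithm~\ref{alg:bal} as $\delta\to0$.

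\begin{algorithm}[h]
\caption{Balanced Design}\label{alg:bal}
\begin{algorithmic}[1]
\Require Dimension $s$, number of points $k$, step size $\delta>0$.
\State Set $p_c=k/n$ for every grid cell $c$. Call $c$ \emph{active} while $0<p_c<1$.
\While{some cell is active}
\State Let $W$ be the space of vectors supported on the active cells that sum to zero over the cube and over every dyadic box with more than $6\Delta$ active cells.
\State Choose $U\succeq0$, depending only on $W$, with range in $W$, $\tr U=1$ and $U\preceq3\diag(U)$.
\State Let $\gamma\le\delta$ be maximal with $p+\gamma U^{1/2}\xi\in[0,1]^n$ for all $\xi\in\{\pm1\}^n$.
\State Draw $\xi$ uniformly and set $p\gets p+\gamma U^{1/2}\xi$.
\EndWhile
\State Return an independent uniform point from each cell with $p_c=1$, in random order.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:analysis}
We outline the arguments here and give full proofs in the appendices. Put
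\[
v(x)=\sqrt{d/\tau(Tx)}\;u(Tx),\qquad G=\frac1k\sum_{i=1}^kv(x_i)v(x_i)^T .
\]
Then $\|v\|_2^2=d$ almost everywhere and $\int vv^T=I$. As in \citet{SCMW24}, guarantee \eqref{eq:goal} follows from two properties (Appendix~\ref{app:reduce}):
\begin{enumerate}
\item \textbf{Stability:} $\lambda_{\min}(G)$ is bounded below with good probability.
\item \textbf{Bounded gain:} for some $\Gamma$, $\mathrm{Var}\big(\sum_ig(x_i)\big)\le\Gamma k\int g^2$ for every $g\in L^2$ with $\int g=0$.
\end{enumerate}
Since $\log B\preceq B-I$, inequality \eqref{eq:dom} implies
\begin{align}\label{eq:weak}
\E\tr\exp\Big(\sum_iF(x_i)\Big)\le\tr\exp\Big(\frac k\kappa\int(e^{\kappa F}-I)\Big)
\end{align}
for all bounded symmetric $F$, and \eqref{eq:weak} gives both properties.

Two standard approaches to stability lose a factor in $s$. First, view a Latin hypercube as a random set of $k$ out of $k^s$ grid cells, with $s\ge2$. Conditioning on one cell excludes all others that share a coordinate with it. The marginals then change by at least $k(1-(1-1/k)^s)\ge\min(s,k)/2$ in total, which bounds the $\ell_\infty$-independence parameter from below.

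Second, Latin hypercubes cannot be compared with independent points in all norms at once. Let $F(x)$ list the indicators $\mathbf 1[x\in A]$, where $A$ runs over the unions of $k$ cells that a Latin hypercube can occupy. Then $\|\sum_iF(x_i)\|_\infty=k$. Two independent points lie in a common $A$ with probability $(1-1/k)^s+k^{-s}$, so for independent points and large $s$ the same norm is usually $1$.

We use the form of \eqref{eq:dom} instead. Integrating out one coordinate replaces $F_i$ by $\frac1\kappa\log\int e^{\kappa F_i}dx_j$. These operations compose without changing $\kappa$, so it is enough to treat one coordinate. A match changes only two terms in the exponent. With weight $1/2$ on each, (F2) shows that the match cannot raise the expected trace. This gives $\kappa=2$.

\subsection{Improved Constant for Latin Hypercubes}
The sharp threshold needs $\kappa\to1$. By duality, it suffices to show that the matrix entropy carried by a permutation $\pi$ is at least $1/\kappa$ times the sum of the entropies carried by the single values $\pi(i)$. We reveal the values in random order. A value revealed when $r$ values remain contributes at least a $\psi(r)/\psi(k)$ fraction of its own entropy, and this fraction is close to $1$ for most $r$.

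\subsection{Lower Bound for Digital Nets}
Scrambled nets have bounded gain, so only stability can fail. More than $m$ linear functions on $\F_q^m$ are dependent. Hence a step function of the first coordinate agrees on the net with a step function of the second, and each has only $O(\sqrt k)$ steps. Scrambling randomizes these two functions, which protects any fixed integrand. It does not protect a subspace that contains all of their rearrangements.

\section{A Test Problem}\label{sec:test}
The gap also appears in a standard polynomial model, which we can analyze exactly. Let $\mu$ be the product Chebyshev measure on $[-1,1]^2$. Let $V$ consist of the sums $g_1(y_1)+g_2(y_2)$ of polynomials of degree at most $n\ge1$, so $d=2n+1$. We sample from $\mu$ itself by setting $y=(\cos\pi x^{(1)},\cos\pi x^{(2)})$. Then $G$ is built from
\[
v(x)=\big(1,\ \sqrt2\cos(j\pi x^{(1)}),\ \sqrt2\cos(j\pi x^{(2)})\big)_{j\in[n]},\qquad\|v\|_2^2\le2d .
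\]
By Lemma~\ref{lem:tail}, a Latin hypercube or either design of Theorem~\ref{thm:new} gives $G$ condition number at most $3$, with probability $99/100$, once $k\ge cd\log d$. Sobol' points behave differently.

\begin{proposition}\label{prop:test}
Take any scrambled digital net in base $q$ that has one point per interval $[\frac{a-1}k,\frac ak)$ in each coordinate. For the model above, $G$ has condition number at least $c_q\,d/\sqrt k$, where $c_q>0$ depends only on $q$.
\end{proposition}

\section{Conclusion and Future Work}
For agnostic least squares, Latin hypercubes have the best sample complexity of any design, in any number of variables, while scrambled digital nets need quadratically many points. Pivotal-type designs combine low discrepancy with near-linear sample complexity. We leave two questions open. For $s\ge3$, we do not know whether \eqref{eq:weak} with bounded $\kappa$ is compatible with the discrepancy $O(\log^{s-1}k)$ of nets. We also do not know whether \eqref{eq:dom} holds for matrices with the exact scalar constant $k\log k/\log k!$.

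\appendix
\section{Reduction to a Trace Inequality}\label{app:reduce}
The two lemmas of this section are standard arguments, stated in the form we need.

\begin{lemma}\label{lem:reg}
If a design has gain at most $\Gamma$, then for every $\gamma>0$ the estimator \eqref{eq:ls} violates \eqref{eq:goal} with probability at most
\[
\Pr[\lambda_{\min}(G)\le\gamma]+\frac{\Gamma d}{\gamma^2\epsilon k}.
\]
\end{lemma}
\begin{proof}
Let $f^*$ be the projection of $b$ onto $V$, and let $z=b-f^*$. Put $\hat z(x)=\sqrt{d/\tau(Tx)}\,z(Tx)$ and $g=\frac1k\sum_iv(x_i)\hat z(x_i)$. We have $\int v\hat z=\int uz\,d\mu=0$ and $\int\|v\hat z\|_2^2\le d\|z\|^2$. Applying the gain bound to each entry gives $\E\|g\|_2^2\le\Gamma d\|z\|^2/k$.

If $\lambda_{\min}(G)>\gamma$, the normal equations show that $\tilde f-f^*$ has coefficient vector $G^{-1}g$. So $\|\tilde f-b\|^2\le\|z\|^2+\gamma^{-2}\|g\|_2^2$, and Markov's inequality finishes the proof. (If $z=0$, then $g=0$ almost surely.)
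\end{proof}

\begin{lemma}\label{lem:tail}
Suppose a design satisfies \eqref{eq:weak}. Then its gain is at most $\kappa$. Moreover, let $\int vv^T=I$ and $\|v\|_2^2\le L$, and put $\chi(\gamma)=\gamma\log\gamma-\gamma+1$. The event $\{\lambda_{\min}(G)\le\gamma\}$ for $0<\gamma<1$, and the event $\{\lambda_{\max}(G)\ge\gamma\}$ for $\gamma>1$, each have probability at most
\[
d\exp\Big(-\frac{k\,\chi(\gamma)}{\kappa L}\Big).
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:weak} to the scalar $F=\theta g$, with $g$ bounded and $\int g=0$. Comparing terms of order $\theta^2$ gives $\mathrm{Var}(\sum_ig(x_i))\le\kappa k\int g^2$. Since each $x_i$ is uniform, this extends to $L^2$ by density.

Next take $F=\frac{\log\gamma}{\kappa L}vv^T$. The spectrum of $vv^T/L$ lies in $[0,1]$, so convexity gives $e^{\kappa F}-I\preceq(\gamma-1)vv^T/L$. Hence
\[
\E\tr\exp\Big(\frac{k\log\gamma}{\kappa L}G\Big)\le d\exp\Big(\frac{k(\gamma-1)}{\kappa L}\Big).
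\]
On the event in question, the trace on the left is at least $\exp(k\gamma\log\gamma/(\kappa L))$. Now apply Markov's inequality.
\end{proof}

Taking $\gamma=1/2$ and $L=d$ in both lemmas, we see that \emph{every design satisfying \eqref{eq:weak} with $\kappa\le3$ has the guarantee of Corollary~\ref{cor:lhs}(a)}.

\section{Proof of Theorem~\ref{thm:lhs}}\label{app:lhs}
Let $\kappa\ge1$. Call random variables $J_1,\dots,J_k$ \emph{$\kappa$-dominated} if, for all bounded symmetric matrix functions $A_i$,
\begin{align}\label{eq:disc}
\E\tr\exp\Big(\sum_iA_i(J_i)\Big)\le\tr\exp\Big(\frac1\kappa\sum_i\log\E e^{\kappa A_i(J_i)}\Big).
\end{align}
For a design this is \eqref{eq:dom}. We first reduce to one coordinate and then prove the two bounds on $\kappa_k$.

\medskip\noindent\textbf{One coordinate at a time.}
\begin{lemma}\label{lem:comp}
Suppose that $x_{ij}=(J_{ij}-\zeta_{ij})/k$ is generated for $j=1,\dots,s$ in turn, with fresh independent uniform $\zeta_{ij}$. Suppose also that, given all earlier coordinates, $J_{1j},\dots,J_{kj}$ are $\kappa$-dominated and each is uniform on $[k]$. Then $x_1,\dots,x_k$ is a design that satisfies \eqref{eq:dom}.
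\end{lemma}
\begin{proof}
Each $x_{ij}$ is uniform given the earlier coordinates, so each $x_i$ is uniform. Define $F_i^{(j)}$, a function of the first $j$ coordinates, by letting $e^{\kappa F_i^{(j)}}$ be the integral of $e^{\kappa F_i}$ over the other coordinates.

Condition on the first $j-1$ coordinates of all points. Let $e^{\kappa A_i(a)}$ be the average of $e^{\kappa F_i^{(j)}(x_{i1},\dots,x_{i,j-1},y)}$ over $y\in[\frac{a-1}k,\frac ak]$. Integrate out $\zeta_{1j},\dots,\zeta_{kj}$ one at a time, using (F2) with the single weight $1/\kappa$ and Jensen's inequality. Then apply \eqref{eq:disc}. This gives
\[
\E\tr\exp\Big(\sum_iF_i^{(j)}(x_i)\Big)\le\E\tr\exp\Big(\sum_iA_i(J_{ij})\Big)\le\tr\exp\Big(\sum_iF_i^{(j-1)}(x_i)\Big).
\]
Chaining these inequalities for $j=s,\dots,1$ proves \eqref{eq:dom}.
\end{proof}

\noindent\textbf{Tournaments.}
\begin{lemma}\label{lem:tour}
The outcome of any tournament is $2$-dominated.
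\end{lemma}
\begin{proof}
If player $i$ currently holds $p_i$, put $B_i=\sum_ap_i(a)e^{2A_i(a)}$ and $\Phi=\tr\exp(\frac12\sum_i\log B_i)$. A match changes two of the $B_i$ and preserves their conditional means. By (F2) with weights $(\frac12,\frac12)$, $\Phi$ is a supermartingale. The initial $p_i$ is the law of $J_i$, so the initial value of $\Phi$ is the right side of \eqref{eq:disc}. Its expected final value is the left side.
\end{proof}

By Section~\ref{sec:methods}, the values of a uniform permutation $\pi$ are therefore $2$-dominated.

\medskip\noindent\textbf{An entropy inequality for permutations.} Put $\kappa^*=k\psi(k)/\sum_{r=1}^k\psi(r)$. Since $\psi$ is nonnegative and increasing on $[1,\infty)$, we have $\kappa^*\ge1$. Below, $\E_j$ is the average over $j\in[k]$.

\begin{lemma}\label{lem:ent}
Let $P_\pi\succ0$ be matrices indexed by the permutations of $[k]$, and let $\pi$ be uniform. Put $\bar P=\E P_\pi$ and $P_{ij}=\E[P_\pi\mid\pi(i)=j]$, and define
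\[
\Ent=\E h(P_\pi)-h(\bar P),\qquad\Ent_i=\E_jh(P_{ij})-h(\bar P).
\]
Then $\sum_i\Ent_i\le\kappa^*\Ent$.
\end{lemma}
\begin{proof}
\emph{Step 1: chain rule.} For $S\subseteq[k]$, let $P_S=\E[P_\pi\mid\pi|_S]$. For $i\notin S$,
\[
\E h(P_{S\cup\{i\}})-\E h(P_S)=\E D(P_{S\cup\{i\}}\|P_S).
\]
Telescoping along a uniformly random ordering of $[k]$ gives
\begin{align}\label{eq:chain}
\Ent=\frac1k\sum_{i=1}^k\sum_{r=1}^k\E D(P_{S\cup\{i\}}\|P_S).
\end{align}
In the $(i,r)$ term, $S$ is a uniform subset of $[k]\setminus\{i\}$ of size $k-r$, independent of $\pi$.

\emph{Step 2: averaging out $S$.} Fix $i$ and $r$. The conditional mean of $P_{S\cup\{i\}}$ given $\pi(i)=j$ is $P_{ij}$. To find that of $P_S$, let $\pi'$ agree with $\pi$ on $S$ and be reshuffled uniformly off $S$. Then $P_S=\E[P_{\pi'}\mid\pi,S]$.

We can write $\pi(i)=\pi'(i')$, where $i'$ is uniform on $[k]\setminus S$, and $\pi'$ is uniform and independent of $(S,i')$. The index $i'$ equals $i$ with probability $1/r$ and is otherwise uniform on the remaining indices. Its law is thus a mixture of the point mass at $i$, with weight $\eta_r\in[0,1]$, and the uniform law on $[k]$, where
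\[
1+(k-1)\eta_r=k/r .
\]
The event $\pi'(i')=j$ has probability $1/k$ for each value of $i'$, so conditioning on it does not change the law of $i'$. Also $\frac1k\sum_{a}P_{aj}=\bar P$, because $\pi^{-1}(j)$ is uniform. Therefore
\[
\E[P_S\mid\pi(i)=j]=\sum_a\Pr[i'=a]\,P_{aj}=(1-\eta_r)\bar P+\eta_rP_{ij}.
\]
Put $X_j=P_{ij}-\bar P$, $Q_j(w)=\bar P+wX_j$, and $\Lambda(w)=\E_jD(P_{ij}\|Q_j(w))$. By (F1), the $(i,r)$ term of \eqref{eq:chain} is at least $\Lambda(\eta_r)$. Note that $\Lambda(0)=\Ent_i$.

\emph{Step 3: comparing $\Lambda(\eta_r)$ with $\Lambda(0)$.} Let $\varphi(w)=\E_jh(Q_j(w))$. Since $\E_jX_j=0$, we have $\varphi'(w)=\E_j\tr X_j\log Q_j(w)$. Hence
\begin{align}\label{eq:breg}
\Lambda(\eta)=\varphi(1)-\varphi(\eta)-(1-\eta)\varphi'(\eta)=\int_\eta^1(1-w)\varphi''(w)\,dw .
\end{align}
The integral formula for the derivative of the matrix logarithm gives $\varphi''(w)=\E_jK(Q_j(w),X_j)$, where
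\[
K(Q,X)=\int_0^\infty\tr\big[X(Q+\lambda I)^{-1}X(Q+\lambda I)^{-1}\big]\,d\lambda\ \ge0.
\]
The function $K$ is homogeneous of degree $-1$ in $Q$. It is also nonincreasing in $Q$, since inversion reverses the Loewner order and $\tr XAXA\ge\tr XAXB\ge\tr XBXB$ for $A\succeq B\succeq0$.

From $\bar P=\E_jP_{ij}$ we get $P_{ij}\preceq k\bar P$, so
\[
\frac d{dw}\,\frac{Q_j(w)}{1+(k-1)w}=\frac{P_{ij}-k\bar P}{(1+(k-1)w)^2}\preceq0 .
\]
It follows that $(1+(k-1)w)\varphi''(w)$ is nondecreasing. In \eqref{eq:breg} this function is integrated against the weight $\omega(w)=(1-w)/(1+(k-1)w)$. Its weighted average over $[\eta_r,1]$ is at least its weighted average over $[0,1]$. The substitution $y=1+(k-1)w$ gives
\[
\int_{\eta_r}^1\omega(w)\,dw=\frac1{(k-1)^2}\int_{k/r}^k\frac{k-y}y\,dy=\frac{k\,\psi(r)}{(k-1)^2}.
\]
Since $\eta_k=0$, we conclude that $\Lambda(\eta_r)\ge\frac{\psi(r)}{\psi(k)}\Ent_i$. Summing over $i$ and $r$ in \eqref{eq:chain} proves the lemma.
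\end{proof}

\begin{lemma}\label{lem:perm}
The values of a uniform permutation are $\kappa^*$-dominated.
\end{lemma}
\begin{proof}
Write $\kappa=\kappa^*$, $M_\pi=\sum_iA_i(\pi(i))$, $Z=\E\tr e^{M_\pi}$, and $B_i=\E_je^{\kappa A_i(j)}$. Apply Lemma~\ref{lem:ent} to $P_\pi=e^{M_\pi}/Z$, for which $\tr\bar P=1$. Since $\log P_\pi=M_\pi-(\log Z)I$,
\begin{align*}
\log Z&=\E\tr P_\pi M_\pi-\E h(P_\pi)=\sum_i\E_j\tr P_{ij}A_i(j)-\Ent-h(\bar P)\\
&\le\sum_i\Big(\E_j\tr P_{ij}A_i(j)-\frac{\Ent_i}\kappa\Big)-h(\bar P)\\
&=\frac1\kappa\sum_i\Big(h(\bar P)-\E_jD\big(P_{ij}\,\|\,e^{\kappa A_i(j)}\big)\Big)-h(\bar P).
\end{align*}
By (F1), the $i$-th summand in the last line is at most $h(\bar P)-D(\bar P\|B_i)=\tr\bar P\log B_i$. Now (F3) with $M=\frac1\kappa\sum_i\log B_i$ gives $Z\le\tr e^M$, which is \eqref{eq:disc}.
\end{proof}

\noindent\textbf{Completing the proof.} Lemmas~\ref{lem:comp}, \ref{lem:tour} and~\ref{lem:perm} give \eqref{eq:dom} for both $\kappa=2$ and $\kappa=\kappa^*$. We have $k\psi(k)=k\log k-k+1$ and, by Stirling's formula, $\sum_{r\le k}\psi(r)=k\log k-2k+O(\log k)$. This gives the stated asymptotics.

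For the lower bound on $\kappa$, let $A$ be the set of points whose first two coordinates lie in the same interval $[\frac{a-1}k,\frac ak)$. It has volume $1/k$, and it contains the whole Latin hypercube with probability $1/k!$. With scalar $F_i=\theta\mathbf 1_A$, inequality \eqref{eq:dom} gives $e^{\theta k}/k!\le(1+e^{\kappa\theta}/k)^{k/\kappa}$. Letting $\theta\to\infty$ yields $\kappa\ge k\log k/\log k!$. \qed

\subsection{Proof of Corollary~\ref{cor:lhs}}
Part (a) follows from Theorem~\ref{thm:lhs} and Appendix~\ref{app:reduce}.

For (b), note that $\chi(\gamma)\to1$ as $\gamma\to0$. Fix $\gamma\in(0,1)$ with $(1+\eta)\chi(\gamma)\ge1+\eta/2$. By Lemmas~\ref{lem:reg} and~\ref{lem:tail}, the failure probability is at most
\[
d^{\,1-(1+\eta/2)/\kappa_k}+\frac2{\gamma^2\epsilon\log d}.
\]
This tends to zero because $\kappa_k\to1$.

For (c), let $\mu$ be uniform on the cube, and cut the cube into $Md$ slabs of equal volume. Color the slabs uniformly at random with $d$ colors, each used $M$ times. Let $V$ be spanned by the indicators of the color classes. Then $\tau\equiv d$ and $T$ is the identity. Let $b\in V$ have independent standard Gaussian coefficients.

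The design meets at most $k$ slabs. Their colors are within total variation distance $k^2/(Md)$ of independent uniform colors. For $M=k^2$, the coupon collector theorem shows that some color is missed with probability $1-o(1)$. The coefficient of a missed color is independent of $V$ and the observations, so in that case $\tilde f\ne b$ almost surely. But \eqref{eq:goal} requires $\tilde f=b$. Averaging gives a fixed pair $(V,b)$ with failure probability $1-o(1)$. \qed

\section{Proof of Theorem~\ref{thm:nets}}
A \emph{level-$\ell$ step function} on $[0,1)$ is one that depends only on the first $\ell$ digits in base $q$.

\begin{lemma}\label{lem:alias}
Let $s\ge2$ and $2\ell>m$. For every scrambling of a digital net with $q^m$ points, there are $\{0,1\}$-valued level-$\ell$ step functions $\phi_1,\phi_2$ such that $\phi_1(x_{i1})=\phi_2(x_{i2})$ for all $i$, while
\[
\int\big(\phi_1(x^{(1)})-\phi_2(x^{(2)})\big)^2dx\ge\frac{q-1}{q^2}.
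\]
\end{lemma}
\begin{proof}
Before scrambling, let $a_1,a_2\in\F_q^\ell$ be the first $\ell$ digits of the first two coordinates of a point. These are $2\ell>m$ linear functions of its index. So there is a pair $(\alpha_1,\alpha_2)\ne(0,0)$ with $\alpha_1\cdot a_1=\alpha_2\cdot a_2$ at every point of the net.

The scrambling replaces $a_j$ by $\sigma_j(a_j)$ for a bijection $\sigma_j$ of $\F_q^\ell$. Let $\phi_j$ be the indicator of those digit strings $a$ with $\alpha_j\cdot\sigma_j^{-1}(a)=0$. The two functions agree on the scrambled net. If $\alpha_j\ne0$, then $\phi_j$ has mean $1/q$. The integral is at least the variance of this $\phi_j$, which is $(q-1)/q^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nets}]
(a) Let $\ell$ be the largest integer with $2q^\ell\le d$. Then $q^\ell>d/(2q)\ge\sqrt k$, so $2\ell>m$. Let $V_0$ consist of the sums $g_1(x^{(1)})+g_2(x^{(2)})$ of level-$\ell$ step functions. It has dimension $2q^\ell-1$. It is invariant under permutations of the level-$\ell$ intervals of either coordinate, so its leverage function is constant.

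Extend $V_0$ to a $d$-dimensional space $V$ by adding Rademacher functions of the fractional part of $q^\ell x^{(1)}$. These take values $\pm1$, are orthonormal, and are orthogonal to $V_0$. So $\tau\equiv d$ and $T$ is the identity. By Lemma~\ref{lem:alias}, a nonzero function in $V$ vanishes at all the points.

Now let $b$ be a standard Gaussian vector in $V$. Given the points and the observed values, the component of $b$ along that function is still a nondegenerate Gaussian. Hence any estimator has $\tilde f\ne b$ almost surely. By Fubini's theorem, the same holds for some fixed $b\in V$.

(b) An Owen-scrambled $(t,m,s)$-net is a design with gain at most $\Gamma=q^t(\frac{q+1}{q-1})^s$ \citep{Owen95,Owen98}. Applying this to each entry of $vv^T-I$ gives $\E\|G-I\|_F^2\le\frac\Gamma k\int\|v\|_2^4=\Gamma d^2/k$. So $\Pr[\lambda_{\min}(G)\le\frac12]\le4\Gamma d^2/k$. By Lemma~\ref{lem:reg}, the failure probability is at most $4\Gamma(d^2+d/\epsilon)/k\le1/100$.
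\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}
We may assume $k\ge d$, since otherwise $G$ is singular. Apply Lemma~\ref{lem:alias} with $\ell=\lfloor m/2\rfloor+1$. Each $\phi_j$ has fewer than $N=q^\ell\le q\sqrt k$ jumps. Extend $\phi_j$ to an even function of period $2$, and let $g_j$ be its Fej\'er mean of degree $n$. This is a cosine polynomial with values in $[0,1]$ and total variation at most $N$ on $[0,1]$.

Translating $\phi_j$ by $w$ changes it by $O(\sqrt{N|w|})$ in $L^2$, and the Fej\'er kernel is $O(\min\{n,1/(nw^2)\})$ on $[-1,1]$. Minkowski's inequality gives $\int_0^1(\phi_j-g_j)^2=O(N/n)$. The function $(\phi_j-g_j)^2$ has variation at most $4N$, and there is one sample in each interval of length $1/k$. So its sample mean is at most $O(N/n)+4N/k=O(N/n)$.

Let $f(x)=g_1(x^{(1)})-g_2(x^{(2)})$. By Lemma~\ref{lem:alias}, $\frac1k\sum_if(x_i)^2=O(N/n)$. If $N/n$ is below a small constant depending on $q$, the same lemma gives $\int f^2\ge(q-1)/(2q^2)$, and therefore $\lambda_{\min}(G)=O_q(\sqrt k/d)$. Since $\lambda_{\max}(G)\ge G_{11}=1$, the claim follows. If $N/n$ is larger, then $d/\sqrt k=O_q(1)$ and the claim is trivial. \qed

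\section{Proof of Theorem~\ref{thm:new}}
By Appendix~\ref{app:reduce}, it suffices to verify the geometric claims and \eqref{eq:weak} with $\kappa\le3$.

\begin{proof}[Proof of part (a)]
Consider coordinate $j$ in Algorithm~\ref{alg:net}. By induction on $r$, after round $r$ the $2^r$ points below a node of height $r$ carry each string of length $r$ exactly once. So the pairings exist. Taking $r=m$ gives one point per interval of length $1/k$.

For $j\ge2$, it also follows that there is exactly one point in each product of a depth-$(m-r)$ cell of $[0,1)^{j-1}$ with a dyadic interval of length $2^{-r}$. The depth-$m$ cells of $[0,1)^j$ are the products with $r=\lfloor m/j\rfloor$. Each therefore holds one point, and the tree for coordinate $j+1$ is well defined. For $j=2$, these products are all the dyadic rectangles of area $1/k$, which is the net property.

Let each point hold the uniform distribution on the $m$-digit extensions of its current string. Then every coin toss is a match in the sense of Definition~\ref{def:tour}. Lemmas~\ref{lem:comp} and~\ref{lem:tour} give \eqref{eq:dom} with $\kappa=2$.
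\end{proof}

Part (b) needs a special case of a result of \citet{BG17}. We include a proof.

\begin{lemma}\label{lem:iso}
If $W\subseteq\R^N$ is a subspace of dimension at least $N/3$, there is $U\succeq0$ with range in $W$, $\tr U=1$ and $U\preceq3\diag(U)$.
\end{lemma}
\begin{proof}
Suppose not. The minimax theorem gives $Z\succeq0$ with $\langle Z,3\diag(U)-U\rangle<0$ for all trace-one $U\succeq0$ with range in $W$. With $Y=\diag(Z)$, this says that $w^TZw>3w^TYw$ for all nonzero $w\in W$.

Write $Z=Y^{1/2}CY^{1/2}$, where $C\succeq0$ has diagonal entries at most $1$. The strict inequality shows that $Y^{1/2}$ is injective on $W$, and that $y^TCy>3\|y\|_2^2$ for nonzero $y\in Y^{1/2}W$. So $C$ has at least $N/3$ eigenvalues greater than $3$. This contradicts $\tr C\le N$.
\end{proof}

\begin{proof}[Proof of part (b)]
\textbf{The algorithm is well defined.} The sum of the $p_c$ stays equal to the integer $k$, so the number $N$ of active cells is never $1$. Fewer than $N/6$ dyadic boxes contain more than $6\Delta$ active cells. For $N\ge2$ we get $\dim W\ge N-1-N/6\ge N/3$, so Lemma~\ref{lem:iso} provides $U$.

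Each step raises $\|p\|_2^2$ by $\gamma^2$ in conditional expectation, so $\E\sum\gamma^2\le n$, where the sum is over all steps. A step with $\gamma<\delta$ deactivates a cell with probability at least $2^{-n}$. The algorithm therefore stops almost surely. Since $p$ is a bounded martingale, each cell is selected with probability $k/n$, and the output is a design.

\textbf{Discrepancy.} The sum of $p$ over a dyadic box is constant until the box has at most $6\Delta$ active cells. Afterwards it changes by at most $6\Delta$. An anchored box with corners on the grid is a disjoint union of at most $\Delta$ dyadic boxes. Any other anchored box lies between two such boxes whose volumes differ by at most $s/k$. So the discrepancy is at most $6\Delta^2+s$.

\textbf{The trace inequality.} Fix $F$, and let $B_c$ be the average of $e^{3F}$ over cell $c$. Put
\[
L_c(y)=\log\big(I+y(B_c-I)\big),\qquad M(p)=\tfrac13\sum_cL_c(p_c),\qquad\Phi(p)=\tr e^{M(p)}.
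\]
The function $\Phi$ is smooth in a neighborhood of $[0,1]^n$. Let $H_{cc'}$ be the Hessian form of $\tr\exp$ at $M=M(p)$, evaluated on the pair $(L_c'(p_c),L_{c'}'(p_{c'}))$. By convexity, $H\succeq0$. Using $U\preceq3\diag(U)$,
\[
\langle\nabla^2\Phi(p),U\rangle=\frac19\langle H,U\rangle+\frac13\sum_cU_{cc}\tr\big(e^ML_c''(p_c)\big)\le\frac13\sum_cU_{cc}\Big(H_{cc}+\tr\big(e^ML_c''(p_c)\big)\Big).
\]
The last parenthesis is the second derivative at $y=p_c$ of $y\mapsto\tr\exp(M-L_c(p_c)+L_c(y))$. It is nonpositive by (F2).

By Taylor's theorem, a step therefore raises $\Phi$ by at most $C\gamma^3$ in conditional expectation, where $C$ depends on $n$ and $F$ but not on $\delta$. Summing over steps gives $\E\Phi(p^{\rm end})\le\Phi(p^{\rm start})+C\delta n$. Next, integrate out the independent points in the selected cells, using (F2) with weight $1/3$. Together with $L_c(y)\preceq y(B_c-I)$, this gives
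\[
\E\tr\exp\Big(\sum_iF(x_i)\Big)\le\E\Phi(p^{\rm end})\le\tr\exp\Big(\frac k3\int(e^{3F}-I)\Big)+C\delta n .
\]
The law of $p^{\rm end}$ lives on a finite set and does not depend on $F$. Take a subsequential limit of these laws as $\delta\to0$. The limit keeps the marginals and the discrepancy bound, and it satisfies \eqref{eq:weak} with $\kappa=3$ for every $F$.
\end{proof}

\end{document}
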